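# Deciding and Synthesizing Exact Counting Abstractions in the Situation Calculus under Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A numeric abstraction replaces the states of an action theory by a few counters. Existing methods that guarantee soundness and completeness either receive the counters as input or recognize a sufficient pattern. We determine when suitable counters exist, for theories with finitely many objects and monadic second-order axioms. The input includes a definable *view* that specifies the information to be retained, possibly all of it. States together with their views must have bounded tree-width.

We first prove a decidable gap theorem. Up to isomorphism, the states with at most $n$ objects have either $\Theta(n^d)$ or $2^{\Omega(\sqrt n)}$ views. The first case occurs exactly when the views consist of a bounded kernel, bags of bounded pieces and boundedly many periodic chains. We then decide whether some sound and complete abstraction in linear integer arithmetic retains exactly the view and represents, by guarded actions, every executable action in every legal state. If so, we compute its counting terms, its guarded actions and its high-level theory. When no view is prescribed, the existence problem is undecidable already at tree-width one.

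## 1 Introduction

Abstraction lets one reason about infinitely many instances of a domain through a single small description. In generalized planning, this description usually consists of counters, such as the number of blocks above a given block (Srivastava, Immerman, and Zilberstein 2011; Bonet and Geffner 2018).

In the situation calculus, a refinement mapping connects a high-level theory to a low-level one, and correctness is expressed by soundness and completeness (Banihashemi, De Giacomo, and Lespérance 2017; Cui, Liu, and Luo 2021). Fang et al. (2025) compute a sound and complete high-level theory in linear integer arithmetic from a mapping that satisfies six restrictions. They leave open how to obtain the mapping.

Finding the mapping is the main difficulty, since it means inventing the counters. They have been learned from samples (Bonet, Francès, and Geffner 2019) and proposed by language models (Cui et al. 2026), without a guarantee on unseen instances. Dong et al. (2025) give such a guarantee for proper baggable domains. When one of these methods fails, it remains unknown whether other counters would succeed.

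We settle this question for abstractions that retain exactly a prescribed view of the state and represent all executable actions in all legal states. We assume monadic second-order (MSO) axioms and views, and bounded tree-width. Our results are as follows.

1. We classify the views that counters can encode. They are built from bags and periodic chains, and membership in this class is decidable. Every other view takes $2^{\Omega(\sqrt n)}$ values, too many for counting terms of any arity in any logic (Theorem 1).
2. We characterize and decide the existence of a sound and complete abstraction of this kind, and synthesize one when it exists. The number of counters is optimal among mappings that count single objects (Theorem 2).
3. We examine the two main assumptions. Bounded tree-width is necessary for a lossless encoding that effectively translates guarded second-order sentences into linear arithmetic (Theorem 3). Without a prescribed view, existence is undecidable (Theorem 4).

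All proofs are in the appendix.

## 2 Preliminaries

This section fixes our conventions on arithmetic, tree-width, action theories and abstraction.

### Linear Integer Arithmetic

Linear integer arithmetic (LIA) with congruences is decidable and admits quantifier elimination. A *linear* set has the form $\{\vec b+\sum_i\lambda_i\vec p_i:\lambda_i\in\mathbb N\}$, with $\vec b$ and the *periods* $\vec p_i$ in $\mathbb N^k$. A *semilinear* set is a finite union of linear sets. The semilinear sets are, effectively, the LIA-definable subsets of $\mathbb N^k$ (Ginsburg and Spanier 1966). Each is effectively a finite disjoint union of linear sets with linearly independent periods (Eilenberg and Schützenberger 1969; Ito 1969).

### Structures and Tree-Width

A *structure* is a finite set of ground atoms, called *facts*, over a finite relational vocabulary. Its objects are those that occur in its facts. Two objects are *adjacent* if they occur in a common fact. The tree-width of a structure is that of this graph. A fact *meets* a set if it contains one of its members.

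MSO quantifies over objects and sets of objects, so it expresses the transitive closure of a binary relation. Guarded second-order logic (GSO) also quantifies over sets of facts.

Fix $w$ and a set of $\kappa=w+1$ variables. A *term* is a tree whose leaves are $\emptyset$ or atoms over these variables. Its inner nodes are binary unions and unary *binders*, each binding one variable. The *value* of a term is the set of its atoms, with every variable occurrence replaced by the nearest binder of that variable above it. A free variable stands for itself. Up to isomorphism, the values of closed terms are exactly the structures of tree-width at most $w$.

**Proposition 1** (Courcelle and Engelfriet 2012). *Let $\phi(Y_1,\dots,Y_p)$ be a GSO formula.*

1. *The closed terms, with $p$ sets of objects marked, whose value satisfies $\phi$ form an effectively regular tree language.*
2. *The vectors $(|Y_1|,\dots,|Y_p|)$ such that $\phi(\vec Y)$ holds in some structure of tree-width at most $w$ form an effectively semilinear set.*

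In particular, satisfiability on these structures is decidable. We also apply item 2 to trees, where regularity and MSO-definability coincide.

### Situation Calculus

We use basic action theories (BATs; Reiter 2001) with finitely many objects and the standard integers. As in Fang et al. (2025), a function $\mu$ codes objects injectively by integers. The *state* of a situation is the structure formed by the fluents that hold in it. Rigid unary fluents represent the constants and the set of all objects.

An *MSO domain* $\mathcal D$ consists of a satisfiable state constraint $\Gamma$ and, for finitely many action types $A$ and fluents $P$, axioms

$$Poss(A(\vec x),s)\equiv\Pi_A(\vec x)[s],\qquad P(\vec y,do(A(\vec x),s))\equiv\Phi_{P,A}(\vec y,\vec x)[s].$$

Here $\Gamma$, $\Pi_A$ and $\Phi_{P,A}$ are MSO formulas. A state is *legal* if it satisfies $\Gamma$, and executable actions are assumed to preserve legality. We write $S\to_A S'$ if an executable instance of $A$ leads from $S$ to $S'$.

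For an MSO sentence $\iota$, let $\mathcal D[\iota]$ be the BAT with initial knowledge base $(\Gamma\land\iota)[S_0]$. Thus every legal state is a possible initial state of $\mathcal D[\top]$.

### Abstraction

A *linear integer BAT* (LIBAT) has finitely many parameterless actions, predicate fluents and integer-valued functional fluents. Its initial knowledge base and preconditions are LIA formulas. For each action, an LIA formula defines the next value of each fluent as a function of the current values.

A *refinement mapping* $m$ sends each predicate fluent to a low-level sentence. It sends each functional fluent to a term $\#\vec x.\phi(\vec x)$ that counts tuples of objects. It sends each action to a *guarded action* $\pi\vec x.\psi(\vec x)?;A(\vec x)$, which executes some instance of $A$ satisfying $\psi$. The *abstract state* $m(S)$ is the tuple of values that $m$ gives to the fluents in $S$.

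We depart from Fang et al. in two small ways. Updates are LIA-definable functions, so they may divide by a constant. Also, the formulas of $m$ may mention $\mu$, provided the resulting fluent values and guards do not depend on it. Our negative results allow these formulas to come from any logic.

An *$m$-bisimulation* relates situations of a high-level and a low-level model. Related situations agree on every high-level fluent under $m$. Every execution of $\alpha$ is matched by an execution of $m(\alpha)$ that ends in a related situation, and conversely. Two models are $m$-bisimilar if some $m$-bisimulation relates their initial situations. A high-level theory is a *sound* abstraction if each low-level model has an $m$-bisimilar high-level model. It is *complete* if each high-level model has an $m$-bisimilar low-level model.

## 3 Bags and Chains

In this section, we classify the information about a state that counters can hold.

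### Views

**Definition 1.** A *view* $V$ is a finite family of MSO formulas $\nu_R(\vec x)$, indexed by new predicate symbols. The view of a state is $V(S)=\{R(\vec o):S\models\nu_R(\vec o)\}$.

The pair $(\mathcal D,V)$ has *width at most $w$* if $S\cup V(S)$ has tree-width at most $w$ for every legal $S$. Its *growth* $g(n)$ is the number of isomorphism types of $V(S)$ over legal states $S$ with at most $n$ objects.

The *identity view* copies every fluent. It retains everything except the names of objects, and requires no input from the modeler.

**Example 1.** The blocks world has fluents $on$ and $holding$, the usual actions $pickup$, $putdown$, $stack$ and $unstack$, and a distinguished block $C$. Its states have tree-width at most one.

The *tower view* keeps the facts $on(x,y)$ with $on^*(y,C)$, and a nullary fact for $\exists x.holding(x)$. Its growth is $\Theta(n)$. The identity view records the partition of the blocks into towers. Its growth is within a polynomial factor of the number of partitions of $n$, which is $2^{\Theta(\sqrt n)}$. ∎

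### Templates

For a set $H$ of objects, an *$H$-component* of a structure is a connected component of its graph after $H$ is deleted.

**Definition 2.** A *pattern* is a set $P(\vec u,\vec v,\vec h)$ of atoms, with $|\vec u|=|\vec v|$, such that:

- every atom contains a variable of $\vec v$, and some atom also contains a variable of $\vec u$;
- $\vec v$ induces a connected graph in $P(\vec u,\vec v,\vec h)\cup P(\vec v,\vec v\,',\vec h)$.

Let $\vec a,\vec a\,',\vec h$ be tuples from $H$ whose entries are all distinct. An $H$-component $Y$ is a *chain* with pattern $P$, ends $\vec a,\vec a\,'$ and parameters $\vec h$ if it can be partitioned into tuples $\vec a_1,\dots,\vec a_n$, its *layers*, with the following property. Putting $\vec a_0=\vec a$ and $\vec a_{n+1}=\vec a\,'$, the facts that meet $Y$ are exactly the facts of $\bigcup_{i=0}^nP(\vec a_i,\vec a_{i+1},\vec h)$ that meet $Y$.

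**Definition 3.** A *template* $\tau$ has a tuple $\vec z$ of variables and three ingredients:

- a *kernel*, which is a set of atoms over $\vec z$;
- a list of patterns, each with ends and parameters chosen from $\vec z$;
- a list of *bag types* $B(\vec y,\vec z)$, pairwise non-isomorphic over $\vec z$. Each is a set of atoms that all meet $\vec y$ and that connect $\vec y$.

A *matching* of a structure $G$ with $\tau$ assigns distinct objects, forming a set $H$, to $\vec z$. The facts within $H$ must be the kernel. The $H$-components must consist of one chain for each listed pattern, and any number of copies of each bag type.

The *parts* $Y_1,\dots,Y_p$ of the matching are the chains and, for each bag type, the union of its copies. A class of structures is a *bag-and-chain class* if finitely many templates suffice to match all its members.

Every fact lies within $H$ or meets exactly one $H$-component. Hence $\tau$ and the sizes of the parts determine $G$ up to isomorphism.

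**Proposition 2.** *For each template $\tau$, one can compute an MSO formula saying that $Y_1,\dots,Y_p$ are the parts of a matching with $\tau$. One can also compute a formula of first-order logic with transitive closure and counting saying that $n_1,\dots,n_p$ are the sizes of such parts.*

**Example 2.** A robot with one gripper moves along an undirected corridor of arbitrary length. Any number of balls lie in the two end rooms, and balls may be dropped only there. Take as kernel the end rooms, the room of the robot and the ball it holds, if any. What remains is at most two chains of rooms and two bags of balls. The identity view has growth $\Theta(n^4)$. If balls may be dropped anywhere, the growth becomes exponential. ∎

### The Gap Theorem

For any mapping, the states with at most $n$ objects have polynomially many abstract states. Polynomial growth is therefore necessary for counters to determine a view. The next theorem shows that it forces the bag-and-chain form.

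**Theorem 1.** *Let $\mathcal D$ be an MSO domain and $V$ a view such that $(\mathcal D,V)$ has width at most $w$. Exactly one of the following holds.*

1. *The views of legal states form a bag-and-chain class, and $g(n)=\Theta(n^d)$ for an integer $d\ge0$.*
2. *There is $\varepsilon>0$ such that $g(n)\ge2^{\varepsilon\sqrt n}$ for all large $n$.*

*Given $\mathcal D$, $V$ and $w$, one can decide which case holds. In the first case, one can compute the templates and $d$.*

By Example 1, the order $\sqrt n$ of the exponent is optimal.

## 4 Computing Refinement Mappings

We now turn templates into counters and guarded actions, and then examine the assumptions.

### Exact Abstractions

**Definition 4.** A mapping $m$ is *exact* for $V$ if, for all legal $S$ and $S'$, we have $m(S)=m(S')$ iff $V(S)\cong V(S')$. It is *covering* if every ground action executable in a legal state is an execution of some $m(\alpha)$ in that state.

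A *$V$-abstraction* of $\mathcal D$ consists of an exact, covering mapping $m$ and a LIBAT that is a sound and complete abstraction of $\mathcal D[\top]$ relative to $m$.

Some requirement of this kind is needed, because a theory with no fluents and no actions is always a sound and complete abstraction. A modeler who wants only certain moves represented can add guards to the preconditions of $\mathcal D$.

**Definition 5.** For a legal $S$, let $succ_A(S)$ be the set of isomorphism types of $V(S')$ with $S\to_AS'$. The view is *closed* if each $succ_A(S)$ depends only on the isomorphism type of $V(S)$. It is *boundedly branching* if the sizes of these sets have a common bound.

The identity view is always closed.

**Theorem 2.** *Let $\mathcal D$ be an MSO domain and $V$ a view such that $(\mathcal D,V)$ has width at most $w$. Then $\mathcal D$ has a $V$-abstraction iff $V$ has polynomial growth, is closed and is boundedly branching.*

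*Given $\mathcal D$, $V$ and $w$, one can decide whether a $V$-abstraction exists. If so, one can compute one, $(m,\mathcal D^h)$, with the following properties.*

1. *It has $d$ functional fluents, where $g(n)=\Theta(n^d)$, and each counts single objects. No exact mapping that counts single objects has fewer.*
2. *If $\mathcal D$ and $V$ are written in first-order logic with transitive closure, then $m$ is written in first-order logic with transitive closure and counting.*
3. *From any MSO sentence $\iota$, one can compute an LIA formula defining $\{m(S):S\models\Gamma\land\iota\}$. With this formula as initial knowledge base, $\mathcal D^h$ is a sound and complete abstraction of $\mathcal D[\iota]$.*

Item 3 also translates every MSO goal about the view. Since $m$ is covering, a legal state has a plan of a given length for such a goal iff its abstract state does.

**Example 3.** Restrict the blocks world to $putdown$ and to unstacking above $C$. The tower view is closed, and each $succ_A(S)$ has at most one member. Theorem 2 yields an abstraction with one counter. It makes the same distinctions as the mapping that Fang et al. supply by hand.

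In the corridor of Example 2, each action type has at most two successors up to isomorphism. Theorem 2 yields a lossless abstraction with four counters. In particular, it identifies each state with its mirror image. ∎

### Limits of the Approach

Forgetting the low-level fluents in a sentence amounts to describing the abstract states of its models. If this can be done in LIA for all GSO sentences, a lossless encoding forces the bag-and-chain form without any assumption on width.

**Theorem 3.** *For an arbitrary MSO domain, the following are equivalent.*

1. *The legal states form a bag-and-chain class.*
2. *There are a mapping $m$ of fluents, exact for the identity view, and an algorithm that turns each GSO sentence $\phi$ into an LIA formula defining $\{m(S):S\models\Gamma\land\phi\}$.*

The view cannot be left for the algorithm to choose.

**Theorem 4.** *For MSO domains whose legal states have tree-width at most one, it is undecidable whether some LIBAT is a sound and complete abstraction of $\mathcal D[\top]$ relative to some covering mapping.*

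For the unrestricted blocks world, no choice of view succeeds.

**Proposition 3.** *Let $\mathcal D$ be the blocks world with its four action types. No LIBAT is a sound abstraction of $\mathcal D[\top]$ relative to a covering mapping.*

This uses the fact that a guarded action has a single action type. Bonet and Geffner (2018) represent all moves by letting, for example, one abstract action stand for both $pickup$ and $unstack$. In our setting, that is a different domain with merged action types.

## 5 Related Work

Fang et al. (2025) compute the high-level theory for a given mapping, and Cui, Kuang, and Liu (2023) verify the soundness of a given abstraction. Theorem 2 quantifies over all mappings, and its decision procedure returns negative as well as positive answers.

The closest synthesis result is that of Dong et al. (2025), which follows earlier work on indistinguishable objects (Illanes and McIlraith 2019). Their counters correspond to templates without chains. Their method is implemented and yields unit increments and decrements, while ours allows general LIA updates. Srivastava, Immerman, and Zilberstein (2011) already count objects along linked lists. Bags and lists were thus known to be useful. Theorem 1 supplies a converse under bounded width: bags and periodic chains around a bounded kernel are the only possibility.

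Gaps in growth are classical. Context-free word languages have polynomial or exponential growth (Incitti 2001; Bridson and Gilman 2002). Our study of the loops at one automaton state follows the treatment of bounded languages by Ginsburg and Spanier (1964). Counting up to isomorphism makes intermediate growth possible. For hereditary graph classes, Balogh et al. (2009) prove a jump from polynomial growth to that of the partition function, and Pouzet and Thiéry (2013) study relational structures of polynomial profile. Our classes need not be hereditary. Gallot, Lhote, and Nguyễn (2025) decide polynomial growth for the runs of tree automata and the answers to MSO queries, which are counted without identifying isomorphic structures.

The passage from MSO to semilinear sets is due to Courcelle and rests on Parikh's theorem. Lemma 9 below is in the spirit of Weber's (1993) decomposition of finite-valued transducers.

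## 6 Conclusions and Future Work

For MSO domains and views of bounded width, we have characterized when an exact, covering, sound and complete counting abstraction exists. The condition is decidable, and the refinement mapping can be generated together with the high-level theory.

Three questions remain. (1) Our algorithm uses tree automata and exhaustive search, and we give no complexity bound. Efficient versions for STRIPS domains would be valuable. (2) The gap theorem may extend to bounded clique-width, which includes dense relations. (3) High-level actions that refine to Golog programs with iteration are outside our results.

## A Supplemental Proofs

**Proof of Proposition 2.** Quantify over $\vec z$ and one object of each chain. Components are definable in both logics, and the conditions on the kernel and on the copies of bag types are first-order. It remains to express that a component $Y$ is a chain with pattern $P$, ends $\vec a,\vec a\,'$ and parameters $\vec h$.

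Let $Step(\vec u,\vec v,\vec v\,')$ be the first-order formula saying that:

- the entries of $\vec u,\vec v,\vec v\,',\vec h$ are distinct, and those of $\vec v$ lie in $Y$;
- the facts meeting $\vec v$ are exactly the facts of $P(\vec u,\vec v,\vec h)\cup P(\vec v,\vec v\,',\vec h)$ that meet $\vec v$.

A *walk* is a sequence $\vec a,\vec a_1,\dots,\vec a_n,\vec a\,'$, with $n\ge1$, in which any three consecutive tuples satisfy $Step$. A chain clearly has a walk.

Conversely, suppose a walk is given. Build a chain with $n$ fresh layers and the same pattern, ends and parameters. Let $\eta$ map its layers to those of the walk and fix the ends and parameters. For each fresh object $y$, the map $\eta$ is injective on $y$ and its neighbors, and it carries the facts containing $y$ onto those containing $\eta(y)$. So $\eta$ restricts to a covering of the connected graph $Y$, and all its fibers have the same size.

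Choose $y$ in the first layer adjacent to an entry of $\vec a$. Every $y'$ with $\eta(y')=\eta(y)$ is adjacent to that entry. Hence $y'$ lies in the first layer, and $y'=y$. Thus $\eta$ is bijective and $Y$ is a chain.

The existence of a walk is expressed by a transitive closure on pairs of tuples. Counting the parts then gives the second formula.

In MSO, guess for each object of $Y$ a position within a layer and a residue modulo 3. Require each connected component of a residue class to contain exactly one object in each position, so that it forms a tuple. Require each such tuple to be adjacent to at most one tuple of the next residue and at most one of the previous residue. Call these its successor and predecessor, using $\vec a\,'$ and $\vec a$, respectively, when they are absent. Finally, require $Step$ for each tuple with its predecessor and successor, and require some tuple to have predecessor $\vec a$.

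A chain has such a coloring, because its layers are connected and only consecutive layers are adjacent. Conversely, start from a tuple with predecessor $\vec a$ and follow successors. No tuple repeats, so this produces a walk. ∎

A *context* is a term with one hole. The product $ee'$ places $e'$ in the hole of $e$. Consider a deterministic bottom-up tree automaton with state set $Q$. A *$q$-loop* is a context, possibly empty, that yields state $q$ at its root when its hole has state $q$.

**Lemma 1.** *Along the run of the automaton, the nodes of any term can be partitioned into fewer than $2^{|Q|}$ loops and as many single nodes.*

*Proof.* Let $q$ be the state at the root, and choose a lowest node with state $q$. The part outside its subtree is a $q$-loop. The node has at most two immediate subterms, and $q$ does not occur in them. Use induction on the number of states that occur. ∎

We now set up the proof of Theorem 1. Take the closed terms with value $S\cup V(S)$ for a legal $S$, and replace all leaves that carry fluents by $\emptyset$. The resulting language $L$ is effectively regular, and its values are the views of legal states. A term of $L$ with $n$ nodes gives the view of a state with at most $n$ objects.

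Fix a deterministic automaton for $L$ and a state $q$ that occurs in an accepting run. Fix a context $U$ and a term $Z$ such that $Z$ evaluates to $q$ and $UZ\in L$. Then $UeZ\in L$ for every $q$-loop $e$. In Lemmas 2–5, loops are $q$-loops.

The *ports* of a context are the lowest binders of the variables bound on the path to its hole, one for each variable. Let $F$ be the set of variables that have a port in some loop. A loop is *full* if all variables of $F$ have ports in it. A suitable product of loops is full, and one can be computed. The *terminals* of a loop are its ports and the variables of $F$, regarded as free variables. A loop has at most $2\kappa$ terminals.

In a product of loops, a variable outside $F$ denotes the same object wherever it is free in a factor. We call these objects *hubs*. For the values of loops and their products, *vertices* are the objects other than hubs. Components and distances refer to the graph on these vertices, and isomorphisms must fix each hub.

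Consider a product of full loops that is bi-infinite or is placed between $U$ and $Z$. We call its factors, including $U$ and $Z$, *blocks*. Such products have the following locality property.

> (L) A leaf of a block mentions only hubs, binders of that block and ports of the preceding block.

The *connection type* of a full loop records which terminals are connected in its value. There are finitely many types, and the type of a product depends only on the types of its factors. By taking a power of a full loop, we obtain a full loop $c$ such that $c$ and $cc$ have the same type.

Let $G_e$ be the infinite value of the product $\cdots c\,c\,e\,c\,c\cdots$. The *$r$-ball* of a vertex $x$ consists of the facts that contain a vertex at distance less than $r$ from $x$, with $x$ distinguished.

An *inner component* of a loop $e$ is a component of its value that contains no terminal. It remains a component in every product with factor $e$. Every finite component of $G_e$ is an inner component of $c^aec^a$ for large $a$. We consider two obstructions at $q$.

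- **(A)** The inner components of loops have unbounded size.
- **(B)** For some loop $e$ and some $r$, the $r$-ball of a vertex in an infinite component of $G_e$ is not isomorphic to any $r$-ball of $G_c$.

**Lemma 2.** *Suppose there is an integer $C$ such that, for each $J\ge1$, there are a set $N$ of $J$ integers and an isomorphism-invariant map $I$ from structures with hubs to finite sets of integers, with the following property. For each $E\subseteq N$ of size $k\ge1$, there is a loop $e_E$ with at most $CkJ$ nodes such that the value $G$ of $Ue_EZ$ satisfies*

$$E\subseteq I(G),\qquad |I(G)|\le C\sqrt{kJ}.$$

*Then case 2 of Theorem 1 holds.*

*Proof.* Put $J=36C^2k$. There are at least $(36C^2)^k$ sets $E$ of size $k$. One isomorphism type serves at most $\binom{6C^2k}{k}\le(18C^2)^k$ of them. Hence terms with $O(k^2)$ nodes give at least $2^k$ isomorphism types with named hubs. A structure with $n$ objects has at most $(n+1)^\kappa$ choices of hubs. Forgetting their names therefore loses only a factor polynomial in $k$. The claim follows because $g$ is nondecreasing. ∎

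**Lemma 3.** *Condition (A) is decidable, and it implies case 2 of Theorem 1.*

*Proof.* Being a loop with inner component $Y$ is an MSO property of trees. The pairs $(|e|,|Y|)$ therefore form an effectively semilinear set, and this decides (A).

If the second coordinate is unbounded, there are $a$ and $b>0$ and, for each $j\ge1$, a loop with $O(j)$ nodes and an inner component of size $a+bj$. Let $N=\{a+bj:1\le j\le J\}$, and let $e_E$ be the product of the loops corresponding to $E$. Let $I(G)$ be the set of component sizes of $G$. A graph with $n$ vertices has at most $\sqrt{2n}$ different component sizes, so Lemma 2 applies. ∎

If (A) fails, we can compute a bound $s$ on the sizes of inner components. A component of any $G_e$ is then infinite iff it has more than $s$ vertices.

**Lemma 4.** *If (A) fails and (B) holds, then case 2 of Theorem 1 holds.*

*Proof.* Let the $r$-ball $\beta$ of a vertex $x$ of $G_e$ witness (B). By increasing $r$, we may assume that $\beta$ has more than $s$ vertices. Replace $e$ by $c^aec^a$ for large $a$. Then $e$ is full and contains $x$, and no terminal of $e$ is within distance $r$ of $x$.

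Call a vertex a *marker* if its $r$-ball is isomorphic to $\beta$. In a product of blocks $c$ and $e$, every copy of $x$ is a marker. By (L), every marker lies within $r$ blocks of a block $e$, $U$ or $Z$, since otherwise its ball would occur in $G_c$.

Let $u_j=(ec^j)^{2\kappa}e$ for $j\ge1$. None of the $2\kappa+1$ copies of $x$ lies in an inner component of $u_1$, so each is connected to a terminal. Hence two of them are connected to each other. Let $\delta_j$ be the distance between the corresponding two copies in $G_{u_j}$. We claim that, for a constant $C_1$,

$$j\le\delta_j,\qquad \delta_{j+1}\le\delta_j+C_1.$$

The first inequality follows from (L). For the second, note that $u_{j+1}$ arises by replacing $2\kappa$ blocks $c$ with $cc$. Take a shortest path, and assign each of its edges to a leaf that witnesses it. The maximal subpaths assigned to a replaced block join terminals of that block, and there are boundedly many of them. Since $c$ and $cc$ have the same connection type, each can be replaced by a path of bounded length in $cc$. This proves the claim.

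Given $J$, put $D=\delta_1+C_1J$. By the claim, the numbers $\delta_j$ take at least $J$ different values that are at most $D$, each with $j\le D$. Let $N$ consist of $J$ such values, and put $\rho=D+2r+2$. Let $e_E$ be a product that has, for each member of $E$, one factor $c^\rho u_jc^\rho$ with $\delta_j$ equal to that member. It has $O(kJ)$ nodes.

Let $I(G)$ be the set of distances between markers of $G$ that are at most $D$. A path of length at most $D$ that starts in $u_j$ stays within $c^\rho u_jc^\rho$. The distance $\delta_j$ is therefore preserved, and $E\subseteq I(G)$.

The markers form $k+2$ groups, one around each $u_j$ and one at each of $U$ and $Z$. Each group has bounded size, because $u_j$ has only $2\kappa+1$ blocks $e$. Different groups are more than $D$ apart. Thus $|I(G)|=O(k)$. Since $k\le J$, Lemma 2 applies. ∎

**Lemma 5.** *The structure $G_c$ has finitely many infinite components. Each can be partitioned into layers $\vec a_i$, $i\in\mathbb Z$, so that the facts meeting it are $\bigcup_iP(\vec a_i,\vec a_{i+1},\vec h)$, for a pattern $P$ and a tuple $\vec h$ of hubs that occur in these facts.*

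*Proof.* By (L), an infinite component contains a port of every block in some half-line of blocks. So there are at most $2\kappa$ infinite components. The shift by one block permutes them. A given one, $K$, is therefore preserved by a positive power $\sigma$ of the shift. The powers of $\sigma$ act freely on $K$, with finitely many orbits of vertices and of edges.

Choose a maximal connected set $W\subseteq K$ that meets each orbit at most once. It meets every orbit. Otherwise some edge would join a translate of $W$ to an orbit that $W$ misses, and translating this edge back would extend $W$.

Let $\Delta$ be the set of $j>0$ such that $W$ is adjacent to $\sigma^jW$. This set is finite, and its greatest common divisor is 1 because $K$ is connected. Put $b=2\max\Delta$. By the theorem of Fine and Wilf (1965), a word of length $b$ that has every member of $\Delta$ as a period is constant. Equivalently, the graph on $\{0,\dots,b-1\}$ joining numbers whose difference lies in $\Delta$ is connected.

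It follows that each set $\Lambda_i=\bigcup_{0\le j<b}\sigma^{ib+j}W$ is connected. Only consecutive sets $\Lambda_i$ can be adjacent, and they are adjacent because $K$ is connected. Order $\Lambda_0$, and transport the order by $\sigma^b$ to obtain the layers. Let $P$ consist of the facts that meet $\Lambda_1$ and have all their vertices in $\Lambda_0\cup\Lambda_1$. ∎

**Lemma 6.** *If (A) and (B) both fail at every state that occurs in an accepting run, then the values of $L$ form a bag-and-chain class.*

*Proof.* Take a bound $s$ that is valid for all these states. Let $G$ be the value of a term of $L$, and decompose the term by Lemma 1. Let $H_0$ consist of the objects of $G$ that are single nodes, or that are denoted by a variable at the root or the hole of one of the loops. The size of $H_0$ is bounded.

Every other object is a binder of one of the loops and is not a port. All facts containing it come from that loop. Hence each $H_0$-component $Y$ lies within one loop $e$. We may regard $Y$, with the facts that meet it, as part of $G_e$. There it is connected, and its neighbors are terminals of $e$.

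Suppose that $|Y|>s$. Then $Y$ lies in an infinite component of $G_e$ and is adjacent to a terminal in that component. We use the failure of (B) twice.

First, take $r=1$. Terminals in infinite components then have degree at most the maximum degree of $G_c$. So the number of sets $Y$ with $|Y|>s$ is bounded.

Second, take $r>|Y|$ and a center in $Y$. We obtain an isomorphism from the facts meeting $Y$ onto the facts meeting a connected set $Y'$ of $G_c$, which maps $Y$ onto $Y'$. The set $Y'$ has at most $2\kappa$ neighbors outside itself. It lies in an infinite component, which we divide into layers by Lemma 5.

Call a layer *cut* if it contains one of these neighbors. An uncut layer is connected, so it is contained in $Y'$ or disjoint from $Y'$. Consider the maximal runs of consecutive uncut layers contained in $Y'$. Each run is followed by a cut layer, so there are at most $2\kappa$ runs.

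Add to $H_0$ the objects of $Y$ whose images lie in a cut layer, or in the first or last layer of a run. This adds boundedly many objects. The remainder of each run, if nonempty, is a chain whose ends are the first and last layers of the run.

Doing this for every $Y$ with $|Y|>s$ gives a set $H$ of bounded size. The $H$-components are sets of at most $s$ objects and boundedly many chains, whose patterns come from a fixed finite set. Only finitely many templates arise. ∎

Suppose now that templates $\tau_1,\dots,\tau_t$ match the views of all legal states. A *description* of $S$ is a vector $(i,|Y_1|,\dots,|Y_p|)$ obtained from a matching of $V(S)$ with $\tau_i$, padded with zeros to a common length. States with a common description have isomorphic views. States with isomorphic views have the same descriptions.

**Lemma 7.** *Under the assumptions of Theorem 1, such templates yield a computable integer $d$ and a code $(l,\lambda_1,\dots,\lambda_d)$ for each legal state, with the following properties.*

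1. *Two legal states have the same code iff their views are isomorphic. The index $l$ is bounded, and $0\le\lambda_i\le n$ for a state with $n$ objects.*
2. *The code is an effectively LIA-definable function of any description.*
3. *For each GSO sentence, the codes of the legal states that satisfy it form an effectively semilinear set. So does the set $T_A$ of pairs of codes of legal states $S\to_AS'$.*
4. *The growth is $g(n)=\Theta(n^d)$.*

*Proof.* Substitute the view formulas into the MSO formulas of Proposition 2, relativizing to the objects of the view. By Proposition 1, the pairs of vectors that describe a common legal state form an effectively semilinear set. Hence so do the lexicographically least descriptions of legal states.

Write the latter set as a disjoint union of linear sets with independent periods. Let $d$ be the largest number of periods. The code of $S$ consists of the index of the linear set containing its least description and the unique coefficients of the periods, padded with zeros. Every period is positive in some size coordinate, so $\lambda_i\le n$. This proves items 1 and 2.

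Item 3 follows from item 2 and Proposition 1. For $T_A$, quantify over arguments $\vec x$ that satisfy $\Pi_A$. A matching of $V(S')$ is then expressed in $S$ by *regression*, that is, by replacing each fluent $P$ with $\Phi_{P,A}$.

Item 1 gives $g(n)=O(n^d)$. For the lower bound, the pairs consisting of the code and the number of objects of a legal state form a semilinear set. In a representation of such a pair, omit all periods whose code part is zero. This shows that every code with entries at most $n$ belongs to a state with $O(n)$ objects. There are $\Omega(n^d)$ such codes. ∎

**Proof of Theorem 1.** By Lemmas 3, 4, 6 and 7, one of the cases holds. They clearly exclude each other.

To decide between them, first test (A) at every state that occurs in an accepting run. If it always fails, compute $s$ and run two searches in parallel.

The first search looks for a witness of (B). A candidate is checked by verifying that its ball has more than $s$ vertices, and comparing the ball with the finitely many $r$-balls of $G_c$. The second search looks for a finite set of templates that matches the views of all legal states. A candidate is checked by Propositions 1 and 2.

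By Lemma 6, one of the searches succeeds. Success of the first establishes case 2. Success of the second establishes case 1, and Lemma 7 computes $d$. ∎

Closedness requires that *every* state with a given view have certain successors. This alternation is not covered by Proposition 1, and we need three more lemmas. We keep the templates $\tau_1,\dots,\tau_t$ fixed.

**Lemma 8.** *One can compute an MSO condition on matchings, whose solutions we call reduced, such that the view of every legal state has a reduced matching, and its reduced matchings give a bounded number of descriptions.*

*Proof.* Fix a threshold $\theta$. Call a matching of $G$ reduced if no part of any matching of $G$ shares at least $\theta$ objects with each of two of its parts.

Let $\vec Y$ and $\vec Y'$ be the parts of two reduced matchings. The pairs $(i,j)$ with $|Y_i\cap Y'_j|\ge\theta$ form a partial bijection. Each $|Y'_j|$ is therefore within a constant of zero or of some $|Y_i|$. This bounds the number of descriptions.

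We show that, for large $\theta$, a matching $\vec Y$ with the least description is reduced. Suppose that a part $Y'_j$ of a matching $\vec Y'$ shares $\theta$ objects with both $Y_a$ and $Y_b$, where $a<b$.

Call the layers of the chains and the copies of the bag types of $\vec Y$ *units*. All but boundedly many units avoid the kernel objects of $\vec Y'$. Each such unit lies in one part of $\vec Y'$, and two consecutive such layers lie in the same part. Hence both intersections contain a run of units whose length tends to infinity with $\theta$. For a bag type, a run is any set of copies.

A run is attached to the rest of $G$ through boundedly many objects. The MSO type, of a fixed quantifier rank, of two structures glued along a named tuple depends only on their types (Makowsky 2004). Thus the type of a run with $n+1$ units is determined by that of a run with $n$ units, and these types are ultimately periodic. So there is a constant $M>0$ such that any sufficiently long run can gain or lose units with $M$ objects in total while the MSO formulas of both matchings remain true. New units join the same parts as the rest of their run.

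Remove $M$ objects from the run in $Y_a$, and add $M$ objects to the run in $Y_b$. The description given by $\vec Y'$ is unchanged, so the new structure is isomorphic to $G$. The description given by $\vec Y$ has become lexicographically smaller, a contradiction.

A sufficient $\theta$ is found by testing, with Proposition 1, whether the view of every legal state has a reduced matching. ∎

**Lemma 9.** *Let $R$ be a regular tree language. Give each label a vector of natural numbers, and let the weight of a tree be the sum over its nodes. Suppose that the weights of $R$ lie in a union of rational affine subspaces $W_1,\dots,W_b$. Then one can compute regular languages $R_j$ with $R=\bigcup_jR_j$ such that the weights of $R_j$ lie in $W_j$.*

*Proof.* Fix a deterministic automaton for $R$. Let $R(Q',\vec n)$ contain the trees of $R$ whose run uses exactly the states $Q'$ and that have a decomposition as in Lemma 1 whose single nodes weigh $\vec n$ in total. These are finitely many effectively regular languages, and they cover $R$.

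Let $\Lambda$ be the rational span of the weights of all $q$-loops with $q\in Q'$. Choose finitely many such loops whose weights $\vec v_1,\dots,\vec v_k$ span it. All weights of $R(Q',\vec n)$ lie in $\vec n+\Lambda$.

Take a tree of $R(Q',\vec n)$, with weight $\vec v$. Inserting loops gives trees of $R$ with weight $\vec v+\sum_ia_i\vec v_i$ for every $\vec a\in\mathbb N^k$. Finitely many proper affine subspaces of $\mathbb Q^k$ cannot cover $\mathbb N^k$. Hence some $W_j$ contains $\vec v+\Lambda=\vec n+\Lambda$.

Let $R_j$ be the union of those languages $R(Q',\vec n)$ whose weights lie in $W_j$. This inclusion is decidable by semilinearity. ∎

**Lemma 10.** *In case 1 of Theorem 1, it is decidable whether $V$ is both closed and boundedly branching.*

*Proof.* Treat each action type $A$ separately. Let $R$ be the regular language of closed terms for legal states $S$, marked with:

- the arguments of a transition $S\to_AS'$;
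- a reduced matching of $V(S)$;
- a reduced matching of $V(S')$.

The two template indices are recorded at the root. The pair $(\vec n,\vec n\,')$ of descriptions is then a weight as in Lemma 9. These pairs form an effectively semilinear relation.

If $V$ is closed and boundedly branching, then by Lemma 8 each $\vec n$ is related to boundedly many $\vec n\,'$. Conversely, such a bound gives a bound on $|succ_A(S)|$.

A linear set has such a bound iff the rational span of its periods contains no vector $(\vec0,\vec\delta)$ with $\vec\delta\ne\vec0$. Indeed, an integer multiple of such a vector is an integer combination of the periods. Starting from large coefficients, it can be added arbitrarily often. If there is no such vector, the linear set lies in the graph of an affine map.

We apply this test to each linear set and answer no if it fails. Otherwise we obtain affine maps $\chi_1,\dots,\chi_b$ whose graphs cover the relation. By Lemma 9, $R=\bigcup_jR_j$, with $\vec n\,'=\chi_j(\vec n)$ throughout $R_j$.

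Consider a term for a legal $S$ marked only with a reduced matching of $V(S)$, whose description is $\vec n$. Let $\Xi$ be the set of $j$ for which this marking extends to a member of $R_j$. The reduced descriptions of the $A$-successors of $S$ are exactly the vectors $\chi_j(\vec n)$ with $j\in\Xi$.

Having a given $\Xi$ is a regular property. So, for each $\Xi$, the vectors $\vec n$ that occur with it form an effectively semilinear set. Closedness says that any two occurring pairs $(\vec n,\Xi)$ whose descriptions have the same code give the same set of successor codes. By Lemma 7, this is an LIA sentence. ∎

**Lemma 11.** *Suppose that a LIBAT is a sound abstraction of $\mathcal D[\top]$ relative to a covering mapping $m$. For legal $S$, the set $\{m(S'):S\to_AS'\}$ depends only on $A$ and $m(S)$. Its size is at most the number of high-level actions.*

*Proof.* The state $S$ is initial in some model of $\mathcal D[\top]$, and this model has an $m$-bisimilar high-level model. The high-level axioms determine from $m(S)$ whether an action $\alpha$ is possible and which values result. By bisimilarity, $m(S)$ determines whether $m(\alpha)$ has an execution, and all its executions reach the abstract state with those values. Since $m$ is covering, the $A$-transitions are exactly the executions of the guarded actions $m(\alpha)$ of type $A$. ∎

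**Proof of Theorem 2.** Suppose that a $V$-abstraction exists. Exactness gives polynomial growth. Together with Lemma 11, it also shows that $V$ is closed and boundedly branching. The conjunction of these three conditions is decidable by Theorem 1 and Lemma 10.

Conversely, suppose that the conditions hold. Compute templates by Theorem 1 and codes by Lemma 7. By Proposition 2 and Lemma 7, there is a low-level formula $Code(l,\vec\lambda)$ saying that the current state has code $(l,\vec\lambda)$. It is built from the view formulas by first-order operations, LIA, transitive closure and counting. Let $Code_A(\vec x,l,\vec\lambda)$ be its regression through $A(\vec x)$.

Introduce a predicate fluent $P_l$ for each index $l$ and functional fluents $f_1,\dots,f_d$. Put

$$m(P_l)=\exists\vec\lambda.\,Code(l,\vec\lambda),$$

$$m(f_i)=\#x.\,\exists l,\vec\lambda.\ Code(l,\vec\lambda)\land\big(\#x'.\,\mu(x')<\mu(x)\big)<\lambda_i.$$

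The last term counts the first $\lambda_i$ objects in the order given by $\mu$. There are at least $\lambda_i$ objects, so its value is $\lambda_i$ for every $\mu$. We may thus identify abstract states with codes, and $m$ is exact.

Since $V$ is closed and boundedly branching, $T_A$ relates each code to at most $b$ codes, for some $b$ that can be found using LIA. For $1\le j\le b$, let the LIA formula $Next_{A,j}(\vec y,\vec y\,')$ say that $\vec y\,'$ is the $j$-th code, in lexicographic order, with $T_A(\vec y,\vec y\,')$.

Introduce an action $\alpha_{A,j}$. It is possible at $\vec y$ iff such a $\vec y\,'$ exists, and it then sets the fluents to $\vec y\,'$. In all other cases the fluents keep their values. Map this action to

$$\pi\vec x.\ \big(\exists\vec y,\vec y\,'.\ Code(\vec y)\land Code_A(\vec x,\vec y\,')\land Next_{A,j}(\vec y,\vec y\,')\big)?;\ A(\vec x).$$

Every $A$-successor of a legal state has one of these codes, so $m$ is covering.

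For a sentence $\iota$, let the initial knowledge base say that exactly one $P_l$ holds, and that the fluents form the code of a state satisfying $\Gamma\land\iota$. Lemma 7 and quantifier elimination turn all these axioms into a LIBAT $\mathcal D^h$.

Take models of $\mathcal D^h$ and $\mathcal D[\iota]$. Relate $s_h$ to $s_l$ when the state of $s_l$ is legal and its code is given by the fluents at $s_h$. We check that this is an $m$-bisimulation.

- **atom:** Related situations agree on the fluents by the definition of $m$.
- **forth:** An execution of $m(\alpha_{A,j})$ reaches a legal state with the $j$-th successor code. So $\alpha_{A,j}$ is possible and leads to a related situation.
- **back:** If $\alpha_{A,j}$ is possible, some legal state with the current code has an $A$-successor with the $j$-th code. By closedness, the state of $s_l$ has one as well. The corresponding arguments satisfy the guard.

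The initial knowledge base describes exactly the codes of the initial states of $\mathcal D[\iota]$. At either level, every initial state extends to a model (Pirri and Reiter 1999). Hence the abstraction is sound and complete. This proves item 3, and $\iota=\top$ gives a $V$-abstraction.

Item 2 follows from the construction. For item 1, a mapping with $k$ functional fluents that count single objects has $O(n^k)$ abstract states on states with at most $n$ objects. Exactness forces $k\ge d$. ∎

**Proof of Theorem 3.** A bag-and-chain class has bounded tree-width. So item 1 implies item 2, by Lemma 7 and the mapping of fluents in the preceding proof.

Assume item 2. Then GSO satisfiability on legal states is decidable. A set of edges of the graph of a state can be coded by sets of facts, one for each predicate and each pair of argument positions. The graphs of legal states therefore have a decidable MSO theory with quantification over edge sets. Every class of graphs with this property has bounded tree-width (Seese 1991). Exactness gives polynomial growth for the identity view, and Theorem 1 yields item 1. ∎

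**Proof of Theorem 4.** A deterministic Turing machine is *mortal* if it halts from every state and every infinite tape. Mortality is undecidable (Hooper 1966). By compactness, a mortal machine has a uniform bound $N$ on the lengths of its runs.

Given a machine, let a legal state consist of two disjoint directed paths. The first is a finite tape, with a head position and a machine state. The second is a binary word with a pointer.

There are two parameterless actions, $step_0$ and $step_1$. The action $step_b$ is executable if the pointed cell carries $b$ and has a successor, and the machine has a move that stays on the tape. It performs this move and advances the pointer. The action axioms are first-order, and the tree-width is at most one. Every legal state has a unique maximal executable action sequence.

Suppose the machine is mortal. Then these sequences have length at most $N$, and having a given maximal sequence is first-order by regression. Take one predicate fluent for each sequence that occurs, and let the initial knowledge base say that exactly one holds. Take one high-level action for each $step_b$. It is possible if the current sequence begins with $step_b$, and it deletes this first action. The result is a sound and complete abstraction with a covering mapping.

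Suppose the machine is not mortal. Then each of the $2^n$ sequences of length $n$ is the maximal sequence of a legal state with $O(n)$ objects. For a sound abstraction with a covering mapping, Lemma 11 shows by induction that states with the same abstract state have the same executable sequences of action types. This requires $2^n$ abstract states, contradicting the polynomial bound. ∎

**Proof of Proposition 3.** Consider states with $n$ blocks, an empty gripper and tower heights $h_1\le\dots\le h_t$. Call $pickup$ and $unstack$ *lifts*. Take an executable sequence that has $j$ occurrences of $pickup$ and none of $putdown$.

No block is placed on the table, so the $j$ pickups take the bottom blocks of $j$ different original towers. Every block of these towers must have been lifted. The sequence therefore has at least $h_1+\dots+h_j$ lifts. For $j<t$, this bound is attained by moving the $j$ shortest towers onto the tallest one.

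Hence the minimum numbers of lifts that are smaller than $n$, as $j$ varies, are exactly the proper partial sums of the heights. Given $n$, the executable sequences of action types thus determine the heights. By Lemma 11, different partitions of $n$ need different abstract states. The number of partitions is not polynomially bounded, so no such abstraction exists. ∎
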